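\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\p}{{\mathbf P}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\D}{{\mathbb D}}
\newcommand{\cH}{\check H}
\newcommand{\im}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Limits of Pole Placement for Families of Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous static state feedback for pointwise reachable families of complex linear systems over compact metric spaces, with no assumption on the Hermite indices. In covering dimension at most two, every continuous characteristic polynomial can be assigned. An example with three real parameters shows that this bound is sharp. In dimension at most three, a family admits arbitrary continuous pole functions if and only if a certain line bundle extends. For every state dimension $n\ge2$ we give a polynomial two-input family with four real parameters whose closed-loop spectrum is connected for every continuous feedback. A compact polyhedron admits pole placement for all pointwise reachable families if and only if it contains no solid Klein bottle. For compact $3$-manifolds this means orientability. Finally, over the $5$-sphere we construct a family with constant input matrix for which neither feedback nor small perturbations can make the eigenvalues simple at all parameters.
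\end{abstract}

\section{Introduction}

Ensemble control treats a parameter-dependent family of systems as a single system on a function space. Sch\"onlein and Wirth \cite{SW} recently studied feedback in this setting. They consider a continuous, pointwise reachable pair $(A,B)$ on a compact set $\p\subset\C$ and continuous functions $\lambda_1,\dots,\lambda_n$. If the Hermite indices are constant, they construct a continuous feedback $K$ such that the closed-loop multiplication operator satisfies
\begin{equation}\label{eq:SW}
 \sigma(\mathcal{A+BK})=\bigcup_{\theta\in\p}\{\lambda_1(\theta),\dots,\lambda_n(\theta)\},
\end{equation}
see \cite[Theorem~3.9]{SW}. On intervals and circles they replace the condition on the indices by the existence of a vector $v$ with $B(\theta)v\neq0$ for all $\theta$ \cite[Theorem~4.3]{SW}. Both proofs reduce to a single input by a version of Heymann's lemma, and parameter sets of covering dimension one are suggested as a next case. In this paper we determine how far the conclusion extends.

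Pole placement with parameters is also a classical topic in the theory of systems over rings, cf.~\cite{Sontag}. It fails over polynomial rings in two variables \cite{BSSV,Tannenbaum}. For real continuous families on a manifold it holds only up to dimension one \cite{HS}. For up to three parameters, Sontag and Wang \cite{SontagWang} place the poles of real families by means of a dynamic compensator. The algebraic approach splits off rank one summands contained in the image of $B$, see \cite{BKU,HS,VW}. Assigning an arbitrary characteristic polynomial is a harder problem, because its roots need not be continuous functions of the parameter. Over $\C[y]$ it is solved in \cite{BKS}.

We proceed as follows. Section~\ref{sec:prelim} collects topological facts and introduces the relevant line bundle. Section~\ref{sec:positive} contains the positive results, and Section~\ref{sec:examples} the examples that limit them. In Section~\ref{sec:spaces} we classify parameter spaces. Open questions are listed in Section~\ref{sec:conclusions}. The Appendix contains the proofs of two general position statements.

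\subsection*{Setting and Notation}

Throughout, $\p$ is a nonempty compact metric space and $\dim\p$ is its covering dimension. We write $C(\p)$ for the continuous complex-valued functions on $\p$, and $C_n(\p)$, $C_{n,m}(\p)$ for vectors and matrices with entries in $C(\p)$. The open unit disc is $\D$, and $\chi_M(t)=\det(tI-M)$. Vector bundles are complex. \v Cech cohomology is denoted by $\cH^k$ and has integer coefficients unless others are shown.

A pair $(A,B)\in C_{n,n}(\p)\times C_{n,m}(\p)$ is \emph{pointwise reachable} if every $(A(\theta),B(\theta))$ is reachable. By the Hautus test, this means that no left eigenvector of $A(\theta)$ annihilates $B(\theta)$. For $K\in C_{m,n}(\p)$, let $\mathcal{A+BK}$ be the operator of multiplication by $A+BK$ on $C_n(\p)$. Its spectrum is the union of the spectra of the matrices $A(\theta)+B(\theta)K(\theta)$, cf.~\cite[Proposition~2.2]{SW}.

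\begin{definition}
Let $(A,B)$ be pointwise reachable. A monic polynomial $p\in C(\p)[t]$ of degree $n$ is \emph{assignable} if $\chi_{A+BK}=p$ for some $K\in C_{m,n}(\p)$. The pair is called
\begin{enumerate}
\item[(i)] \emph{coefficient assignable} if every such $p$ is assignable;
\item[(ii)] \emph{pole assignable} if $(t-\lambda_1)\cdots(t-\lambda_n)$ is assignable for all $\lambda_1,\dots,\lambda_n\in C(\p)$.
\end{enumerate}
We call $\p$ a \emph{CA space}, respectively a \emph{PA space}, if (i), respectively (ii), holds for all pointwise reachable pairs on $\p$, of all sizes.
\end{definition}

Pole assignability implies \eqref{eq:SW}. If $n=1$, then $B$ has a continuous right inverse and every polynomial is assignable. We therefore assume $n\ge2$.

\subsection*{Novelty and main contribution}

\textit{Characteristic polynomials.} Theorem~\ref{thm:CA} shows that every $\p$ with $\dim\p\le2$ is a CA space. This covers all compact subsets of $\C$. Thus pointwise reachability is the only hypothesis needed in \cite[Theorems~3.9 and~4.3]{SW}, and it yields a stronger conclusion. Heymann's lemma cannot give this result, since it fails on the disc (Remark~\ref{rem:Heymann}). Theorem~\ref{thm:three} shows that the dimension bound is sharp for every $n\ge2$, already with two inputs.

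\medskip
\textit{Pole functions.} For $\dim\p\le3$, Theorem~\ref{thm:PA} gives a necessary and sufficient condition for an individual pair to be pole assignable. Theorem~\ref{thm:four} gives a polynomial family with two complex parameters for which \eqref{eq:SW} fails whenever its right-hand side is disconnected. Pullbacks of this family detect every space of dimension at most three that is not a PA space (Theorem~\ref{thm:torsion}). The outcome is a complete answer for compact polyhedra (Theorem~\ref{thm:polyhedra}):
\[
\begin{aligned}
 \p\text{ is a CA space}&\iff \p\text{ contains no $3$-cell},\\
 \p\text{ is a PA space}&\iff \p\text{ contains no solid Klein bottle}.
\end{aligned}
\]
Theorem~\ref{thm:sphere} adds a five-dimensional obstruction that is stable under perturbations and occurs for constant $B$.

\medskip
\textit{Relation to earlier work.} The use of line bundles, both to place poles and to obstruct pole placement, comes from \cite{BSSV,HS,SontagWang,Tannenbaum,VW}. We do not claim as new that pole functions can be placed in dimension two or on subsets of $\R^3$, which is within reach of those methods. Nor do we claim the mere failure of pole placement for many parameters. To our knowledge, the sharp bound for coefficient assignment, the two criteria in dimension three, the classification of polyhedra, and the conclusions of Theorems~\ref{thm:four} and~\ref{thm:sphere} are new. The recursion \eqref{eq:chain} is the usual one from the proof of Heymann's lemma, cf.~\cite[Lemma~3.6]{SW}, but we stop it one step early. For related reductions over principal ideal domains see \cite{BKS}.

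\section{Preliminaries}\label{sec:prelim}

\subsection{Facts from topology}

We use the following known results.
\begin{enumerate}
\item[(T1)] The first Chern class $c_1$ classifies line bundles on a compact space. Hence a line bundle $L$ on a closed set $Z\subset\p$ extends to $\p$ if and only if the coboundary $\delta c_1(L)\in\cH^3(\p,Z)$ vanishes. This group is zero if $\dim\p\le2$.
\item[(T2)] If $X$ is compact metric and $\dim X\le2$, then the functions in $C(X)$ all of whose fibres are totally disconnected form a residual set \cite{Hurewicz}.
\item[(T3)] If $X$ is compact Hausdorff and totally disconnected, then every monic polynomial of positive degree over $C(X)$ has a root in $C(X)$ \cite{DP}.
\end{enumerate}
The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:general}
Let $X$ be a compact metric space.
\begin{enumerate}
\item[(i)] Let $\dim X\le3$, let $W$ be a vector bundle on $X$, and let $E\subset W$ be open. Assume that each $W_\theta\setminus E_\theta$ is a complex algebraic set of codimension at least two. Then every section of $E$ over a closed, possibly empty, subset extends to a section of $E$ over $X$.
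\item[(ii)] If $\dim X\le2$, then every section of a line bundle on $X$ is a uniform limit of sections with totally disconnected zero sets.
\end{enumerate}
\end{lemma}

\subsection{The rank one locus}

Let $(A,B)$ be pointwise reachable. As $B$ vanishes nowhere, the set
\[
 Z_B:=\{\theta\in\p\mid\rank B(\theta)=1\}
\]
is closed. The spaces $\im B(\theta)$ form a line bundle $L_B$ on $Z_B$.

\begin{lemma}\label{lem:necessary}
We have $n\,c_1(L_B)=0$. Moreover, suppose that for some $K\in C_{m,n}(\p)$ a function $\lambda\in C(\p)$ is a simple eigenvalue of $A+BK$ at every parameter. Then $L_B$ extends to $\p$. In particular, $L_B$ extends if $(A,B)$ is pole assignable.
\end{lemma}

\begin{proof}
By reachability, $(b_1,\dots,b_n)\mapsto\sum_kA^{k-1}b_k$ is an isomorphism from $L_B^{\oplus n}$ onto $Z_B\times\C^n$. This gives the first claim. For the second, the cokernels of $A+BK-\lambda I$ form a line bundle on $\p$. By the Hautus test, $\im B$ projects onto it. Over $Z_B$ this projection is an isomorphism.
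\end{proof}

\begin{lemma}\label{lem:subsets}
Every nonempty closed subset $Q$ of a PA space is a PA space. The same holds for CA spaces.
\end{lemma}

\begin{proof}
Extend the pair and the pole functions, or the coefficients, from $Q$ to $\p$ by Tietze's theorem. Append the columns of $\operatorname{dist}(\theta,Q)I_n$ to $B(\theta)$. The new pair is pointwise reachable on $\p$. The added columns vanish on $Q$, so a feedback for the new pair restricts to one for the original pair.
\end{proof}

\section{Assignment without Heymann's lemma}\label{sec:positive}

\subsection{Chains of length $n-1$}

Given inputs $v_1,\dots,v_{n-1}$, we set
\begin{equation}\label{eq:chain}
 x_0:=0,\qquad x_k:=Ax_{k-1}+Bv_k,\quad k=1,\dots,n-1.
\end{equation}
Heymann's lemma requires $n$ independent vectors of this kind, a condition that fails on a hypersurface. Omitting the last vector gains one codimension.

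\begin{lemma}\label{lem:codim}
Let $(A,B)\in\C^{n\times n}\times\C^{n\times m}$ be reachable with $\rank B\ge2$. The tuples $(v_1,\dots,v_{n-1})$ for which $x_1,\dots,x_{n-1}$ are linearly dependent form an algebraic set of codimension at least two.
\end{lemma}

\begin{proof}
For $0\le j\le n-2$ put
\[
 X_j:=\operatorname{span}\{x_1,\dots,x_j\},\qquad Y_j:=\im B+AX_j=X_j+\C Ax_j+\im B .
\]
Call $(v_1,\dots,v_j)$ \emph{good} if $\dim X_j=j$ and $\dim Y_j\ge j+2$. This condition is Zariski open.

We first show by induction that good tuples exist. For $j=0$ this is the assumption on $B$. Take a good tuple with $j\le n-3$. The vector $x_{j+1}$ can be any element of the affine space $Ax_j+\im B$. This affine space lies in no proper subspace of $Y_j$ that contains $X_j$. Also $Y_{j+1}=Y_j+\C Ax_{j+1}$. If $\dim Y_j\ge j+3$, any choice $x_{j+1}\notin X_j$ is good. Otherwise $\dim Y_j=j+2<n$, so $Y_j$ is not $A$-invariant, by reachability. Then $\{y\in Y_j\mid Ay\in Y_j\}$ is a proper subspace of $Y_j$ containing $X_j$, and any choice of $x_{j+1}$ outside it is good.

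The set in the lemma is defined by minors. It is the union of the constructible sets
\[
 S_j:=\{\dim X_j=j,\ x_{j+1}\in X_j\},\qquad 0\le j\le n-2.
\]
Fix $(v_1,\dots,v_j)$ with $\dim X_j=j$. If the condition $Ax_j+Bv_{j+1}\in X_j$ has a solution, then $Y_j=X_j+\im B$, and the solutions form an affine space of codimension $\dim Y_j-j$. This number is positive, since otherwise $X_j$ would be a proper $A$-invariant subspace containing $\im B$. It is at least two for good tuples. The other tuples lie in a proper algebraic subset. Hence each $S_j$ has codimension at least two.
\end{proof}

Suppose now that $L_B$ extends to a line bundle $L$ on $\p$. We let $A$ and $B$ act on the bundles
\[
 \mathcal X:=\operatorname{Hom}(L,\C^n),\qquad\mathcal U:=\operatorname{Hom}(L,\C^m),
\]
which we equip with Hermitian metrics. As $\operatorname{End}(L)$ is canonically trivial, the bundle maps $\mathcal X\to\mathcal U$ are exactly the matrices $K\in C_{m,n}(\p)$. Characteristic polynomials are not affected by this change of viewpoint.

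\begin{lemma}\label{lem:chain}
Let $\dim\p\le3$, let $(A,B)$ be pointwise reachable, and let $L$ extend $L_B$. Then there are sections $v_1,\dots,v_{n-1}$ of $\mathcal U$ such that the sections $x_1,\dots,x_{n-1}$ of $\mathcal X$ in \eqref{eq:chain} are linearly independent at every parameter.
\end{lemma}

\begin{proof}
Over $Z_B$, an isomorphism $L\to L_B$ is a nowhere vanishing section $b$ of $\mathcal X$ that spans $\im B$. The pseudoinverse $B^+$ is continuous on $Z_B$. There we put $v_1=B^+b$ and $v_k=0$ for $k>1$. The vectors $x_k=A^{k-1}b$ are independent by reachability. Extend the $v_k$ to $\p$. Independence persists on a closed neighbourhood $V$ of $Z_B$. On the compact set $X=\overline{\p\setminus V}$ we have $\rank B\ge2$. By Lemmas~\ref{lem:codim} and~\ref{lem:general}\,(i), the sections extend from $X\cap V$ to $X$ with independence preserved. We use this extension on $X$ and the previous sections on $V$.
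\end{proof}

Fix such a chain. Let $H\subset\mathcal X$ be the subbundle spanned by $x_1,\dots,x_{n-1}$, and let $\pi$ be the orthogonal projection onto the line bundle $N:=H^\perp$. Define
\[
 \gamma_0:=\pi Ax_{n-1},\qquad a_0:=\pi A|_N,\qquad\beta:=\pi B,\qquad\Omega:=\{\theta\mid\beta(\theta)\ne0\}.
\]
Here $\gamma_0$ is a section of $N$, and $a_0\in C(\p)$. The open set $\Omega$ contains all zeros of $\gamma_0$. Indeed, at a common zero of $\gamma_0$ and $\beta$, the space $H$ would contain $\im B$ and be $A$-invariant.

\begin{lemma}\label{lem:assign}
Let a section $\gamma$ of $N$ and a function $a\in C(\p)$ agree with $\gamma_0$ and $a_0$ outside a compact subset of $\Omega$. Let $p\in C(\p)[t]$ be monic of degree $n$. If $p(a)=y\gamma$ for a continuous section $y$ of the dual bundle $N^*$, then $p$ is assignable.
\end{lemma}

\begin{proof}
On $\Omega$ the map $\beta$ has the continuous right inverse $\beta^+=\beta^*(\beta\beta^*)^{-1}$. Define $F\colon\mathcal X\to\mathcal U$ by
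\[
 Fx_k=v_{k+1}\quad(1\le k\le n-2),\qquad Fx_{n-1}=\beta^+(\gamma-\gamma_0),\qquad F|_N=(a-a_0)\beta^+,
\]
where the last two expressions are zero outside $\Omega$. With respect to $x_1,\dots,x_{n-1}$ and $N$, the map $M:=A+BF$ is upper Hessenberg. Its subdiagonal is $(1,\dots,1,\gamma)$ and its last diagonal entry is $a$.

For $0\le j\le n-1$ let $w_j$ be the characteristic polynomial of the lower right block of $M$ of size $n-j$. It is monic of degree $n-j$. Expansion along the last row gives $w_j(a)=y_j\gamma$ for a section $y_j$ of $N^*$. Here $y_{n-1}=0$, and the other $y_j$ are minors that are linear in the last column of $M$.

Let $k=(k_1,\dots,k_{n-1},k_N)\colon\mathcal X\to\C$ be a bundle map. By the Hessenberg form, the first column of the adjugate of $tI-M$ is $(w_1,\dots,w_{n-1},\gamma)^\top$. Therefore
\[
 \chi_{M+x_1k}=w_0-\sum_{j=1}^{n-1}k_jw_j-k_N\gamma .
\]
Successive division yields $k_1,\dots,k_{n-1},\rho\in C(\p)$ with $w_0-p=\sum_{j=1}^{n-1}k_jw_j+\rho$. Evaluating at $t=a$, we get $\rho=k_N\gamma$ for $k_N:=y_0-y-\sum_{j=1}^{n-1}k_jy_j$. Thus $\chi_{M+x_1k}=p$. Since $x_1=Bv_1$, the feedback $K:=F+v_1k$ assigns $p$.
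\end{proof}

\subsection{Dimensions two and three}

In the following two proofs, $U$ is an open neighbourhood of the zero set of $\gamma_0$, and $\varphi\colon\p\to[0,1]$ is continuous, equal to $1$ on $U$, and compactly supported in $\Omega$.

\begin{theorem}[Coefficient assignment]\label{thm:CA}
If $\dim\p\le2$, then every pointwise reachable pair on $\p$ is coefficient assignable. In particular, this holds for every compact $\p\subset\C$.
\end{theorem}

\begin{proof}
By (T1), $L_B$ extends, so Lemmas~\ref{lem:chain} and~\ref{lem:assign} apply. Let $p$ be given. By Lemma~\ref{lem:general}\,(ii), choose a section $\gamma_1$ of $N$ with totally disconnected zero set, so close to $\gamma_0$ that
\[
 \gamma_2:=\gamma_0+\varphi\,(\gamma_1-\gamma_0)
\]
has no zeros outside $U$. On $U$ we have $\gamma_2=\gamma_1$. Hence the zero set $D$ of $\gamma_2$ is compact and totally disconnected. By (T3) and Tietze's theorem there is $\lambda\in C(\p)$ with $p(\lambda)=0$ on $D$. Put $a:=a_0+\varphi(\lambda-a_0)$ and $f:=p(a)$. Then $f$ vanishes on $D$.

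Outside $D$ define
\[
 \gamma:=\bigl(|\gamma_2|+\varphi\,|f|^{1/2}\bigr)\frac{\gamma_2}{|\gamma_2|},
\]
and let $y$ be determined by $y\gamma=f$. On $U\setminus D$ we have $|\gamma|=|\gamma_2|+|f|^{1/2}$ and $|y|\le|f|^{1/2}$. So $\gamma$ and $y$ extend continuously by zero to $D$. The assertion follows from Lemma~\ref{lem:assign}.
\end{proof}

\begin{theorem}[Pole placement]\label{thm:PA}
Let $\dim\p\le3$ and let $(A,B)$ be pointwise reachable. The following statements are equivalent.
\begin{enumerate}
\item[(i)] The line bundle $L_B$ extends to $\p$.
\item[(ii)] Every monic $p\in C(\p)[t]$ of degree $n$ with at least one root in $C(\p)$ is assignable.
\item[(iii)] The pair $(A,B)$ is pole assignable.
\end{enumerate}
In particular, they hold if $B$ has constant rank or has rank at least two everywhere.
\end{theorem}

\begin{proof}
Assume (i) and let $p(\lambda)=0$. Put $\gamma:=\gamma_0$ and $a:=a_0+\varphi(\lambda-a_0)$. Then $p(a)$ vanishes on the neighbourhood $U$ of the zeros of $\gamma$. Hence $p(a)=y\gamma$ with continuous $y$, and Lemma~\ref{lem:assign} gives (ii). Clearly (ii) implies (iii), and (iii) implies (i) by Lemma~\ref{lem:necessary}. In the two special cases, $Z_B$ is empty or equal to $\p$.
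\end{proof}

\section{Obstructions to assignment}\label{sec:examples}

\subsection{A polynomial family}

Fix $n\ge2$ and let $e_1,\dots,e_n$ be the standard basis of $\C^n$. For $(z,w)\in\C^2$ put $s:=1-|z|^2$ and define, by columns,
\begin{equation}\label{eq:family}
\begin{aligned}
 A(z)&:=\begin{pmatrix}e_2&\cdots&e_n&-\bar z\,e_1\end{pmatrix},\\
 B(z,w)&:=\begin{pmatrix}z\,e_2-w^{n-1}e_1&\quad w\,e_2-s^n e_1\end{pmatrix}.
\end{aligned}
\end{equation}
All entries are polynomials in $z,\bar z,w$.

\begin{lemma}
The pair \eqref{eq:family} is reachable for every $(z,w)\in\C^2$.
\end{lemma}

\begin{proof}
The left eigenvectors of $A(z)$ are the multiples of $(1,t,\dots,t^{n-1})$ with $t^n=-\bar z$. If such a vector annihilates $B$, then $zt=w^{n-1}$ and $wt=s^n$. Since $n(n-1)$ is even, it follows that
\[
 -|z|^2=zt^n=(wt)^{n-1}=s^{n(n-1)}\ge0.
\]
Hence $z=s=0$, contrary to the definition of $s$.
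\end{proof}

For $|z|=1$ we have $B(z,0)=(ze_2,\,0)$. The Kalman determinant of a single-input pair is invariant under feedback. Thus every matrix $M=A(z)+B(z,0)K$ satisfies
\begin{equation}\label{eq:kalman}
 \det(e_2,Me_2,\dots,M^{n-1}e_2)=\det(e_2,\dots,e_n,-\bar ze_1)=(-1)^n\bar z,\qquad|z|=1.
\end{equation}

\begin{remark}\label{rem:Heymann}
Heymann's lemma fails for $(A(z),B(z,0))$ on $\overline\D$, even if both $K$ and $v$ depend continuously on $z$. Indeed, $Bv=c(z)e_2$ on the unit circle, so the Kalman determinant of $(A+BK,Bv)$ equals $(-1)^nc(z)^n\bar z$ there. If this function has no zeros, its winding number is $-1$ modulo $n$, and the determinant vanishes somewhere in $\D$. The pair is nevertheless coefficient assignable by Theorem~\ref{thm:CA}.
\end{remark}

\begin{theorem}[Three real parameters]\label{thm:three}
Let $\p=\{(u,\xi)\in\C\times\R\mid|u|^2+\xi^2\le4\}$ and $z=|u|^2-2+i\xi$. For the pointwise reachable pair $(A(z),B(z,0))$ on $\p$, the polynomial $t^n-u$ is not assignable.
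\end{theorem}

\begin{proof}
Suppose that it is. For $(z,\phi)\in\overline\D\times\R$, let $M(z,\phi)$ be the closed-loop matrix at the point $u=\sqrt{2+\operatorname{Re}z}\,e^{i\phi}$, $\xi=\operatorname{Im}z$ of $\p$. It is $2\pi$-periodic in $\phi$ and has the simple eigenvalue
\[
 \mu(z,\phi)=(2+\operatorname{Re}z)^{1/(2n)}e^{i\phi/n}.
\]
As $\overline\D\times\R$ is contractible, there is a corresponding continuous left eigenvector $\eta(z,\phi)\ne0$. By the Hautus test, $\eta(z,\phi)e_2\neq0$ for $|z|=1$. By continuity, the winding number $\nu$ of $z\mapsto\eta(z,\phi)e_2$ along the unit circle does not depend on $\phi$.

The numbers $\mu(z,2\pi k)$, $0\le k<n$, are the distinct eigenvalues of $M(z,0)$. Let $V(z)$ be their Vandermonde determinant, and let $T(z)$ be the matrix with rows $\eta(z,2\pi k)$. Neither $V$ nor $\det T$ has zeros on $\overline\D$. Multiplying the Kalman matrix in \eqref{eq:kalman} by $T(z)$ gives
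\[
 (-1)^n\bar z\,\det T(z)=V(z)\prod_{k=0}^{n-1}\eta(z,2\pi k)e_2,\qquad|z|=1.
\]
Taking winding numbers, we obtain $-1=n\nu$, a contradiction.
\end{proof}

For the next result we map $\overline\D$ into the bidisc. For $|\zeta|\le1$ put $s=1-|\zeta|^{2n}$ and
\begin{equation}\label{eq:disc}
 \vartheta(\zeta):=(\zeta^n,s\zeta),\qquad b(\zeta):=\zeta e_2-s^{n-1}e_1 .
\end{equation}
Substitution gives $B(\vartheta(\zeta))=\bigl(\zeta^{n-1}b(\zeta),\,s\,b(\zeta)\bigr)$. So $b(\zeta)$ spans $\im B(\vartheta(\zeta))$. On the unit circle, $\vartheta(\zeta)=(\zeta^n,0)$ and $b(\zeta)=\zeta e_2$.

\begin{theorem}[Four real parameters]\label{thm:four}
Consider \eqref{eq:family} on $\p=\overline\D\times\overline\D$. For every $K\in C_{2,n}(\p)$, the family $A+BK$ has no invariant subbundle of rank strictly between $0$ and $n$. Consequently,
\begin{enumerate}
\item[(i)] the spectrum $\sigma(\mathcal{A+BK})$ is connected;
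\item[(ii)] at some parameter, $A+BK$ has a multiple eigenvalue.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $M=A+BK$ has an invariant subbundle of codimension $j$, where $0<j<n$. The quotient bundle is trivial because $\p$ is contractible. Hence there are a pointwise surjective $W\in C_{j,n}(\p)$ and $M_1\in C_{j,j}(\p)$ with $WM=M_1W$. The quotient pair $(M_1,WB)$ is pointwise reachable. Evaluating $W$ and $M_1$ at $\vartheta(\zeta)$, we conclude that
\[
 \Delta(\zeta):=\det\bigl(Wb(\zeta),M_1Wb(\zeta),\dots,M_1^{j-1}Wb(\zeta)\bigr)
\]
has no zeros on $\overline\D$. On the unit circle, $\Delta(\zeta)=\zeta^jh(\zeta^n)$ for a continuous function $h$ without zeros. So the winding number of $\Delta$ is both zero and congruent to $j$ modulo $n$, a contradiction.

If the spectrum were a disjoint union of two nonempty compact sets, the Riesz projection of $M(\theta)$ for one of them would be continuous in $\theta$. Its rank would be constant and different from $0$ and $n$. This proves (i). If all eigenvalues were simple, they would form a covering of the simply connected space $\p$. A continuous eigenvalue would then define an invariant line bundle. This proves (ii).
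\end{proof}

\begin{remark}
The obstruction concerns separating the poles. Stabilization remains possible, since the Riccati feedback depends continuously on a reachable pair, cf.~\cite{Sontag}.
\end{remark}

\subsection{A constant input matrix}

The preceding examples use parameters at which $B$ loses rank. The next one does not. It rests on the classical correspondence between shift-invariant subspaces and loops of matrices, cf.~\cite{PS}.

\begin{theorem}\label{thm:sphere}
For some $n$ there is a pointwise reachable pair $(A,B)$ on $\p=S^5$, with constant $B=(e_1,e_2)$, that has the following property. For every continuous pair $(A',B')$ sufficiently close to $(A,B)$ in the supremum norm and every $K\in C_{2,n}(\p)$, the matrix $A'+B'K$ has a multiple eigenvalue at some parameter.
\end{theorem}

\begin{proof}
We use $\pi_5(S^3)=\Z/2$, $\pi_6(GL_2(\C))=\pi_6(S^3)=\Z/12$, and $\pi_4(GL_k(\C))=0$ for $k\ge3$.

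\emph{Step 1: an invariant.} Fix $\theta_0\in S^5$. For continuous $G\colon S^5\times\partial\D\to GL_2(\C)$, the map
\[
 (\theta,t)\mapsto G(\theta,t)\,G(\theta,1)^{-1}G(\theta_0,1)\,G(\theta_0,t)^{-1}
\]
equals $I$ if $\theta=\theta_0$ or $t=1$. It therefore defines a class $d(G)\in\pi_6(GL_2(\C))$, and every class occurs. The class does not change under homotopies, under multiplication of $G$ by powers of $t$, or under right multiplication by an invertible matrix that depends only on $\theta$.

Let $\mathcal H$ be the Hardy space $H^2$ of $\C^2$-valued functions on $\D$. Consider a single reachable two-input pair $(A,B)$ with $\sigma(A)\subset\D$. The map
\[
 \mathcal R\colon\mathcal H\to\C^n,\qquad\sum_ku_kt^k\mapsto\sum_kA^kBu_k,
\]
has a shift-invariant kernel of codimension $n$. By the Beurling--Lax theorem, $\ker\mathcal R=\Theta\mathcal H$ for a unique rational inner $2\times2$ matrix $\Theta=\Theta_{A,B}$ with $\Theta(1)=I$. Similar pairs give the same $\Theta$. The orthogonal complement of $\ker\mathcal R$ consists of the functions $B^*(I-tA^*)^{-1}x$, and its reproducing kernel is $(I-\Theta(t)\Theta(\omega)^*)/(1-t\bar\omega)$. Letting $\omega\to1$ gives the standard formula
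\[
 \Theta(t)=I+(t-1)B^*(I-tA^*)^{-1}(\mathcal R\mathcal R^*)^{-1}(I-A)^{-1}B .
\]
In particular, $\Theta$ depends continuously on $(A,B)$.

For a pointwise reachable two-input pair on $S^5$, set $d(A,B):=d(\Theta_{\varepsilon A,B})$, where $\varepsilon>0$ is such that the spectra of $\varepsilon A$ lie in $\D$. This class is independent of $\varepsilon$ and invariant under homotopies of pointwise reachable pairs. Hence it is invariant under small perturbations and under feedback.

\emph{Step 2: simple eigenvalues imply $2d(A,B)=0$.} Suppose that every $A(\theta)$ has simple eigenvalues. Since $S^5$ is simply connected and all line bundles on it are trivial, $\varepsilon A$ can be diagonalized continuously. In the new coordinates the rows of $B$ vanish nowhere. Thus $\theta\mapsto\Theta_{\varepsilon A(\theta),B(\theta)}$ factors through
\[
 Y:=\{\lambda\in\D^n\mid\lambda_i\ne\lambda_j\text{ for }i\ne j\}\times(\C^2\setminus\{0\})^n .
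\]
So $d(A,B)$ lies in a homomorphic image of $\pi_5(Y)$. The first factor of $Y$ is aspherical \cite{FN}. Hence $\pi_5(Y)=(\Z/2)^n$, and the claim follows.

\emph{Step 3: a pair with $d(A,B)$ of order $12$.} Choose $G$ such that $d(G)$ has order $12$. Replace $G$ by a sufficiently close Fej\'er mean in $t$ and multiply by a power of $t$. We may thus assume that $G_\theta=G(\theta,\cdot)$ is a polynomial divisible by $t^3$, with coefficients continuous in $\theta$.

Multiplication by $G_\theta$ on $\mathcal H$ is bounded below and norm continuous in $\theta$. Its range contains $(\det G_\theta)\mathcal H$ and so has finite codimension. Therefore the quotients $\mathcal H/G_\theta\mathcal H$ form a vector bundle on $S^5$, of rank $n\ge6$. Let $A$ be induced by the shift and $B$ by the inclusion of the constants. The pair is pointwise reachable because polynomials are dense in $\mathcal H$. The map $B$ is injective because $G_\theta\mathcal H\subset t\mathcal H$. A complement of $\im B$ has rank at least four and is therefore trivial on $S^5$. We can thus trivialize the bundle so that $B=(e_1,e_2)$.

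The map $A(\theta)$ is a contraction in the quotient norm and is annihilated by the polynomial $\det G_\theta$, which has no zeros on $\partial\D$. So its spectrum lies in $\D$. The map $\mathcal R$ is the quotient map, whence $\Theta\mathcal H=G_\theta\mathcal H$. It follows that the rational matrix $O=\Theta^{-1}G$ and its inverse have no poles in $\overline\D$. The homotopy $\Theta(\theta,t)O(\theta,rt)$, $0\le r\le1$, shows that $d(A,B)=d(G)$. Together with Steps~1 and~2, this proves the theorem.
\end{proof}

\section{Polyhedra and Manifolds as Parameter Spaces}\label{sec:spaces}

We first characterize the PA spaces among all compact metric spaces of dimension at most three.

\begin{theorem}\label{thm:torsion}
Let $\dim\p\le3$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\p$ is a PA space.
\item[(ii)] For every $n\ge2$, every pullback of \eqref{eq:family} by a continuous map $\p\to\overline\D\times\overline\D$ is pole assignable.
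\item[(iii)] $\cH^3(\p,Z)$ is torsion-free for every closed set $Z\subset\p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Assume (iii). For any pointwise reachable pair, $\delta c_1(L_B)$ is a torsion class by Lemma~\ref{lem:necessary}, so it vanishes. Then (T1) and Theorem~\ref{thm:PA} give (i).

Now suppose that (iii) fails. Then some $\tau\in\cH^3(\p,Z)$ has prime order $n$. For this $n$, let $R:=\vartheta(\overline\D)$ with $\vartheta$ from \eqref{eq:disc}. The map $\vartheta$ is injective on $\D$ and wraps $\partial\D$ exactly $n$ times around a circle disjoint from $\vartheta(\D)$. Thus $R$ is a circle with a $2$-cell attached by a map of degree $n$, and $\cH^2(R)=\Z/n$.

The line bundle $L=\im B$ on $R$ is nontrivial. Indeed, a section without zeros would pull back to $c(\zeta)b(\zeta)$, where $c$ has no zeros on $\overline\D$. On the unit circle, $c(\zeta)\zeta$ would be a function of $\zeta^n$ with winding number one, which is impossible. Hence $c_1(L)$ generates $\cH^2(R)$.

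Write the suspension of $R$ as a union of two cones, $SR=C_+\cup C_-$ with $C_+\cap C_-=R$, and let $*$ be the vertex of $C_-$. The complex $SR$ is simply connected with $\pi_2(SR)=\Z/n$. So it is the $3$-skeleton of an Eilenberg--Mac\,Lane complex $K(\Z/n,2)$. Since $n\tau=0$, the class $\tau$ is the Bockstein of a class in $\cH^2(\p,Z;\Z/n)$. As $\dim\p\le3$, the latter class comes from a pair of nerves of dimension at most three. Cellular approximation therefore gives a map
\[
 f\colon(\p,Z)\to(SR,*)\qquad\text{with}\qquad\tau\in f^*\cH^3(SR,*).
\]
The group $\cH^3(SR,*)\cong\cH^3(SR,C_-)\cong\cH^3(C_+,R)$ is generated by $\delta c_1(L)$. Put $\p_\pm=f^{-1}(C_\pm)$ and $Z'=f^{-1}(R)$. By naturality and excision, $\tau$ is a multiple of the image of $\delta c_1(f^*L)$ under
\[
 \cH^3(\p_+,Z')\cong\cH^3(\p,\p_-)\longrightarrow\cH^3(\p,Z).
\]
Since $\tau\ne0$, the bundle $f^*L$ on $Z'$ does not extend to $\p_+$.

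By convexity, the inclusion of $R$ in the bidisc extends to a map $g$ from $SR$ to the bidisc. Pull back \eqref{eq:family} by $g\circ f$. The rank one locus of this pair contains $Z'$, and its line bundle restricts to $f^*L$ there. By Lemma~\ref{lem:necessary} the pair is not pole assignable, so (ii) fails.
\end{proof}

The \emph{solid Klein bottle} is the product of a closed M\"obius band and $[0,1]$. We call a finite simplicial complex of dimension at most three \emph{coherently orientable} if its tetrahedra can be oriented so that any two with a common triangle induce opposite orientations on it. In that case no triangle lies in three tetrahedra.

\begin{theorem}[Classification of polyhedra]\label{thm:polyhedra}
Let $\p$ be a compact polyhedron with a fixed triangulation. Then $\p$ is a CA space if and only if $\dim\p\le2$. Moreover, the following statements are equivalent.
\begin{enumerate}
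\item[(i)] $\p$ is a PA space.
\item[(ii)] No subset of $\p$ is homeomorphic to the solid Klein bottle.
\item[(iii)] $\dim\p\le3$ and the triangulation is coherently orientable.
\end{enumerate}
\end{theorem}

\begin{proof}
The first claim follows from Theorems~\ref{thm:CA} and~\ref{thm:three} and Lemma~\ref{lem:subsets}.

(i)$\Rightarrow$(ii). The solid Klein bottle $Q$ is a compact, connected, nonorientable $3$-manifold, so $\cH^3(Q,\partial Q)=\Z/2$. By Theorem~\ref{thm:torsion} it is not a PA space. Now apply Lemma~\ref{lem:subsets}.

(ii)$\Rightarrow$(iii). The M\"obius band embeds in $\R^3$, so every $4$-simplex contains a solid Klein bottle. Hence $\dim\p\le3$.

Suppose that a triangle lies in three tetrahedra. Then $\p$ contains $Y\times[0,1]$, where $Y$ consists of three half discs glued along their diameter. It is well known that $Y$ contains a M\"obius band. To see one, choose three disjoint closed intervals $I_1,I_2,I_3$ of equal length on the diameter. Join $I_1$ to $I_2$, $I_2$ to $I_3$, and $I_3$ to $I_1$ by half annuli, one in each half disc. Each half annulus reverses the direction of the intervals, so their union is a M\"obius band. This contradicts (ii).

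Thus each triangle lies in at most two tetrahedra. Let $S$ be the $1$-skeleton. Then $\p\setminus S$ is the topological sum of some open triangles and a $3$-manifold $W$, possibly with boundary. If $W$ were nonorientable, a regular neighbourhood of an orientation-reversing simple closed polygon in its interior would be a solid Klein bottle. So $W$ is orientable, and an orientation of $W$ gives (iii).

(iii)$\Rightarrow$(i). Let $S$ and $W$ be as above, so that $W$ is oriented. For closed $Z\subset\p$ put $V=\p\setminus Z$. Since $\dim S\le1$, removing $S$ does not change compactly supported cohomology in degree three. The open triangles do not contribute in this degree either. Lefschetz duality gives
\[
 \cH^3(\p,Z)\cong H^3_c(V)\cong H^3_c(V\cap W)\cong H_0(V\cap W,V\cap\partial W).
\]
The last group is free, and Theorem~\ref{thm:torsion} applies.
\end{proof}

Manifolds of dimension at most three can be triangulated, and those of higher dimension contain a $4$-cell. With Lemma~\ref{lem:subsets} we obtain the following.

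\begin{corollary}
A compact manifold, with or without boundary, is a PA space if and only if it has dimension at most two or is orientable of dimension three. Every nonempty compact subset of $\R^3$ is a PA space. The cube $[0,1]^d$ is a CA space if and only if $d\le2$, and a PA space if and only if $d\le3$.
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

For compact parameter sets in the complex plane, pointwise reachability suffices to assign any continuous characteristic polynomial. With three real parameters, pole functions can still be placed, but general polynomials cannot always be assigned. With four real parameters, there are families whose spectrum no continuous feedback can split into two parts. Among compact polyhedra, the solid Klein bottle is the only obstruction to pole placement.

Several questions remain open. For constant $B$, pole placement holds up to dimension three by Theorem~\ref{thm:PA} and can fail in dimension five by Theorem~\ref{thm:sphere}. We have not decided dimension four. We also do not know whether a pointwise reachable family can force an eigenvalue of multiplicity at least three under every continuous feedback.

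\section{Appendix}

We use the following form of Michael's selection theorem \cite[Theorem~1.2]{Michael}. Let $X$ be compact metric with $\dim X\le k+1$, and let $Y$ be completely metrizable. Let $\Phi$ be a lower semicontinuous map from $X$ to the nonempty, closed, $k$-connected subsets of $Y$, and assume that its values are equi-$LC^k$. Then every continuous selection of $\Phi$ over a closed subset of $X$ extends to a continuous selection over $X$.

Here equi-$LC^k$ means that for every point $y$ of a value of $\Phi$, each neighbourhood $V$ of $y$ contains a neighbourhood $V'$ of $y$ with the following property. For all $x\in X$ and $j\le k$, every map $S^j\to\Phi(x)\cap V'$ is null-homotopic in $\Phi(x)\cap V$.

\begin{proof}[Proof of Lemma~\ref{lem:general}]
(i) Take $k=2$, $Y=E$ and $\Phi(\theta)=E_\theta$. The space $E$ is locally compact and metrizable, hence completely metrizable, and its fibres are closed in it. The projection $E\to X$ is open, so $\Phi$ is lower semicontinuous. In a local trivialization, each point of $E$ has arbitrarily small neighbourhoods that are products of an open subset of $X$ and a ball. These meet every fibre in a convex set, which gives the equi-$LC^2$ property. Finally, $W_\theta\setminus E_\theta$ is closed and is a finite union of submanifolds of real codimension at least four. By transversality, $E_\theta$ is $2$-connected.

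(ii) Cover $X$ by finitely many closed sets $X_i$ on which the bundle is trivial. Restriction maps the Banach space of sections onto $C(X_i)$ and is therefore open. By (T2), the sections whose zero set in $X_i$ is totally disconnected form a residual set. The intersection of these finitely many residual sets is dense. The zero set of a section in this intersection is a finite union of compact sets of dimension at most zero, and so it is totally disconnected.
\end{proof}

\end{document}
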